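\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eq}[1]{Eq.~\ref{#1}}

\title{Weak changes of context can program arbitrary slow low-dimensional dynamics into a random neural network, but only at the edge of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random recurrent networks driven by static inputs serve as null models for neural population activity. We ask what such a network can be made to do when its couplings are fixed and its input changes only slightly. We treat the sigmoidal rate network with independent Gaussian couplings and a nonzero Gaussian static input, in the limit of many neurons. At the transition between chaos and order, we prove that every $C^1$ flow pointing into a ball of fixed dimension can be reproduced, to any accuracy, on a locally attracting invariant manifold. This takes a constant change of input with arbitrarily small root mean square, computed explicitly from the couplings. The programmed motion is slow and small, but its speed, amplitude per neuron, basin and tolerance to errors do not shrink with network size. Away from the transition, no sufficiently weak change of input produces even a bistable switch with size-independent stability. The entire state space then contains exactly one fixed point with such stability in the ordered phase, and none in the chaotic phase. We also show that, at the transition, weak inputs create attractors with prescribed dimensionalities and orientation similarities. Tests based on these quantities therefore constrain the wiring only under an assumption about the inputs.
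\end{abstract}

\section*{Significance Statement}
Structured, low-dimensional neural activity is often attributed to structured wiring. We prove that a large, randomly wired model network can approximate a slow version of any low-dimensional dynamics without changing a synapse. If the network operates at the boundary between chaotic and steady activity, it is enough to add a weak constant input adapted to the wiring. On either side of this boundary, sufficiently weak inputs cannot create even two robustly stable steady states. This gives an exact meaning to the idea that networks are most flexible at the edge of chaos, and identifies an assumption needed to infer wiring from activity.

\bigskip

Low-dimensional population activity is commonly modeled by adding structure, such as a low-rank term, to the couplings of a recurrent network~\cite{mastro,beiran}. Random networks~\cite{scs} provide the baseline against which the need for such structure is judged~\cite{clark}. Zhao, Pasek and Nemenman~\cite{zhao} recently brought this baseline closer to experiment by representing each behavioral context as a static random input. They found that it can match measured dimensionalities, and proposed further geometric quantities whose deviation from the random prediction would indicate additional structure. In their model the input is independent of the couplings. The input to a real circuit comes from areas that can learn, and is rarely observed. This raises the question of how much can change when a small part of the input is adapted to the couplings.

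Recurrent networks approximate arbitrary dynamics when their weights are chosen freely~\cite{funahashi}, or when a trained readout is fed back~\cite{hart}. Numerical and mean-field studies show that gains and baseline inputs also reshape the dynamics of fixed networks~\cite{stroud,ogawa}. The closest theorem is due to Williams et al.~\cite{williams}, who prove that biases alone suffice to approximate finite-time trajectories of driven discrete-time systems. Their weights are of order one, and their proof silences all neurons except those of a subnetwork that happens to have the desired weights. For couplings of size $N^{-1/2}$ they observe numerically that trained biases create large eigenvalues in the Jacobian. These results do not address weak changes of input.

A separate line of work holds that networks compute best near the transition to chaos~\cite{langton,bertschinger}. For rate networks, the analytical evidence mostly concerns memory and signal-to-noise ratios~\cite{toyoizumi,schuecker}. Increasing the input takes a chaotic network through such a transition~\cite{rajan,zhao}, so the context can place the network on either side of it.

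Here we show that the two questions have one answer. At the transition, arbitrarily weak changes of a random context produce a slow approximate copy of any low-dimensional flow (Theorem~\ref{thm:edge}). Elsewhere, sufficiently weak changes leave one robustly stable fixed point or none (Theorem~\ref{thm:off}). Both results concern the nonlinear network at large finite size and assume no mean-field approximation.

\section*{Results}

\subsection*{Model setup}

We use the model of Ref.~\cite{zhao}. The currents $h\in\R^N$ obey
\begin{equation}\label{eq:net}
\dot h=-h+J\phi(h)+f,
\end{equation}
and the rates are $r=\phi(h)$. The couplings $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables, and $f$ is constant in time. We assume that $\phi$ is odd, bounded and smooth, with bounded derivatives up to third order, and that
\[
\phi'(0)=1,\qquad \phi'>0,\qquad (\log\phi')''<0 .
\]
Both $\operatorname{erf}(\sqrt\pi h/2)$ and $\tanh h$ qualify.

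A \emph{random context} $f^0$ has independent $\mathcal N(0,I^2)$ entries and is independent of $J$. Throughout, $I>0$. The actual input $f$ may depend on $J$, and we call $f-f^0$ the \emph{modulation}. Vectors in $\R^N$ are measured by their root mean square, $\|x\|^2=N^{-1}\sum_ix_i^2$, and matrices by the operator norm. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\subsection*{Locating the edge of chaos}

With $Z$ a standard Gaussian variable, define $q>0$ and $\chi$ by
\begin{equation}\label{eq:q}
q=I^2+g^2\,\E\,\phi(\sqrt qZ)^2,\qquad \chi=g^2\,\E\,\phi'(\sqrt qZ)^2 .
\end{equation}
The solution $q$ is unique, because the right side of its equation divided by $q$ is strictly decreasing. It increases with $I$, so $\chi$ decreases with $I$. As usual, we call $\chi>1$ the \emph{chaotic phase}, $\chi<1$ the \emph{ordered phase}, and $\chi=1$ the \emph{edge of chaos}.

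For $g\le1$ every $I>0$ is ordered. For $g>1$, the equation $\chi=1$ determines $q$ and hence a value $I=I_c(g)$, which is positive by the strict Gaussian Poincar\'e inequality. For the error function,
\[
I_c(g)^2=\frac{g^4-1}{\pi}-\frac{2g^2}{\pi}\arcsin\frac{g^4-1}{g^4+1}.
\]
This gives $I_c(3)\simeq4.21$, close to the numerical estimate $4.15$ of Ref.~\cite{zhao}.

\subsection*{Realizing low-dimensional dynamics}

A \emph{target} is a $C^1$ vector field on the closed unit ball $\Ball\subset\R^d$ that points strictly inward on the boundary. Any $C^1$ field on a smaller ball extends to a target. The network \emph{realizes} a target $\hat F$, with speed $\eta>0$ and constants $c,C>0$, if there is a $C^1$ embedding $H:\Ball\to\R^N$ with two properties.
\begin{enumerate}
\item[(R1)] If $\dot z=\eta\hat F(z)$, then $H(z(t))$ solves \eq{eq:net}.
\item[(R2)] Every solution that starts within distance $c$ of $H(\Ball)$ satisfies, for all $t\ge0$,
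\[
\dist(h(t),H(\Ball))\le Ce^{-ct}\dist(h(0),H(\Ball)).
\]
\end{enumerate}
We always hold $d$, $c$ and $C$ fixed as $N$ grows. The manifold must therefore survive perturbations of a fixed size per neuron.

\begin{table}[t]
\centering
\caption{Main symbols}
\begin{tabular}{ll}
\toprule
$g$, $I$ & coupling gain and strength of the random context\\
$f^0$, $f$ & random context and modulated input\\
$q$, $\chi$ & variance and stability parameter in \eq{eq:q}\\
$F$, $\hat F$ & desired and realized vector fields\\
$H$, $\eta$, $\alpha$ & embedding, speed and amplitude of the realized motion\\
$\mathcal A_T$ & amplification of perturbations over time $T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{At the edge of chaos, a weak modulation approximates any target}

\begin{theorem}\label{thm:edge}
Let $g>1$ and $I=I_c(g)$. For every target $F$ and every $\varepsilon>0$ there are constants $\alpha,\eta,c,C>0$, independent of $N$, such that with high probability there is an input $f$ with $\|f-f^0\|\le\varepsilon$ and the following properties.
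\begin{enumerate}
\item[(i)] The network realizes a target $\hat F$ with $\|\hat F-F\|_{C^1}\le\varepsilon$, with speed $\eta$ and constants $c,C$.
\item[(ii)] There are a vector $\bar r$ and a linear isometry $\Xi:\R^d\to(\R^N,\|\cdot\|)$ such that
\[
\|\phi(H(z))-\bar r-\alpha\,\Xi z\|\le\varepsilon\alpha\qquad\text{for all }z\in\Ball .
\]
\item[(iii)] Statements (i) and (ii) also hold, with other $H$ and $\hat F$, for all $J',f'$ with $\|J'-J\|\le c$ and $\|f'-f\|\le c$.
\end{enumerate}
A randomized procedure computes $f$ using a number of products with $J$ and $J^T$ that does not depend on $N$. Finitely many targets in $\R^d$, each with its own input, can share the same $\alpha$ and $\Xi$.
\end{theorem}

The manifold is exactly invariant and the approximation is in $C^1$. Every feature of $F$ that persists under $C^1$ perturbations is therefore present in the network for all time. Examples are any finite number of hyperbolic stable fixed points or limit cycles, normally attracting rings and tori, and hyperbolic strange attractors.

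The construction has three parts. At the edge, the Jacobian at the ordered response has many nearly marginal directions and no spectral gap. We select $m$ of these directions and slightly lower the single-neuron gains $\phi'(h_i)$, in a pattern whose effect on the selected directions cancels. They remain marginal while all others become stable.

Next, reflecting the operating point of a neuron, $h_i\to-h_i$, preserves its gain and reverses its curvature $\phi''(h_i)$. Reflecting a small, suitably chosen fraction of the neurons thus leaves the Jacobian unchanged and sets the quadratic interactions among the marginal directions at will. These few neurons receive a modulation of order one, although the root mean square is small.

Finally, quadratic interactions suffice, because additional marginal directions can compute higher monomials. Realizing vector fields on center manifolds, and reducing to quadratic fields, are ideas from the theory of dissipative equations~\cite{polacik,vakulenko}. The work here lies in carrying them out for couplings that we cannot choose, with estimates uniform in $N$.

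\subsection*{Away from the edge, a weak modulation leaves one stable state or none}

For a trajectory of \eq{eq:net}, let $\Phi_T=\partial h(T)/\partial h(0)$ and
\[
\mathcal A_T=N^{-1}\Tr(\Phi_T^{\,T}\Phi_T).
\]
This is the mean squared growth of an infinitesimal perturbation in a random direction. A bounded number of unstable directions contributes only $O(1/N)$ to it.

\begin{theorem}\label{thm:off}
Let $g,I>0$ and $\chi\ne1$. There are $\varepsilon,c_*>0$ such that, for each fixed $T>0$, the following holds with high probability, simultaneously for all $f$ with $\|f-f^0\|\le\varepsilon$. Call a trajectory slow if $\|\dot h(t)\|\le\varepsilon$ for $0\le t\le T$.
\begin{enumerate}
\item[(a)] If $\chi>1$, every slow trajectory has $\mathcal A_T\ge c_*e^{c_*T}$.
\item[(b)] If $\chi<1$, there is a fixed point $h_f$ that attracts the ball of radius $c_*$ around it exponentially, with constants independent of $N$. Every slow trajectory converges to $h_f$ or has $\mathcal A_T\ge c_*e^{c_*T}$.
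\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:off}
Let $\chi\ne1$, take $\varepsilon$ from Theorem~\ref{thm:off}, and fix any $d,c,C$. With high probability, the following holds for all $f$ with $\|f-f^0\|\le\varepsilon$. If $\chi>1$, the network realizes no target in $\R^d$ with constants $c,C$. If $\chi<1$, every target that it so realizes has exactly one zero, and this zero is attracting. If in addition $\|\dot h\|\le\varepsilon$ on the manifold, all orbits of the target converge to that zero.
\end{corollary}

Thus, for $g,I>0$, \emph{arbitrarily weak modulations approximate every target if and only if $g>1$ and $I=I_c(g)$}. Elsewhere the bistable target $F(z)=z-2z^3$ already fails. The obstruction fades as the edge is approached. For $g>1$, applying Theorem~\ref{thm:edge} to $(I_c/I)f^0$ shows that any modulation size above $|I-I_c|$ suffices.

Theorem~\ref{thm:off} covers the whole state space, including states that the unmodulated network would never visit. Counting exact fixed points, as in Refs.~\cite{wainrib,stubenrauch,equilibria}, is not enough for this, since a weak modulation turns any approximate fixed point into an exact one. We instead bound the volume occupied by approximate fixed points. The analogous distinction for spin glasses is treated in Ref.~\cite{huang}.

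\subsection*{Dimensionality and orientation similarity can be prescribed at the edge}

Ref.~\cite{zhao} describes the temporal covariance of the rates by its participation ratio, and compares contexts by their orientation similarity. We write these as
\[
\dim\Sigma=N\,\mathrm{PR}(\Sigma)=\frac{(\Tr\Sigma)^2}{\Tr\Sigma^2},\qquad
\mathrm{OS}(\Sigma,\Sigma')=\frac{\Tr(\Sigma\Sigma')}{\sqrt{\Tr\Sigma^2\,\Tr\Sigma'^2}},
\]
and use the same trace formulas for matrices of any size.

\begin{corollary}\label{cor:geom}
Let $g>1$, $I=I_c(g)$ and $\varepsilon>0$. Fix finitely many nonzero positive semidefinite $d\times d$ matrices $\Sigma_a$. With high probability there are inputs $f_a$ within $\varepsilon$ of $f^0$, each with an attracting periodic orbit, whose long-time rate covariances $\tilde\Sigma_a$ satisfy
\[
|\dim\tilde\Sigma_a-\dim\Sigma_a|\le\varepsilon,\qquad
|\mathrm{OS}(\tilde\Sigma_a,\tilde\Sigma_b)-\mathrm{OS}(\Sigma_a,\Sigma_b)|\le\varepsilon
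\]
for all $a,b$. The variances per neuron are bounded below independently of $N$.
\end{corollary}

For example, two almost identical contexts can produce five-dimensional activity in nearly the same subspace, or in nearly orthogonal subspaces, in one randomly wired network.

\section*{Discussion}

Weak inputs adapted to the couplings have very different power in the three regimes of a random network. They produce no robustly stable fixed point in the chaotic phase and leave exactly one in the ordered phase. At the boundary they can approximate any low-dimensional flow.

This bears on the tests proposed in Ref.~\cite{zhao}, whose null hypothesis combines random couplings with inputs independent of those couplings. By Corollary~\ref{cor:geom}, an arbitrarily small violation of the second assumption can create attractors with prescribed geometry at the edge. A failed test there need not imply structured wiring. This favors experiments in which the experimenter randomizes the input, as with the optogenetic contexts suggested in that work.

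The results have several limits. The constants in Theorem~\ref{thm:edge} depend on the target and the accuracy, and our proof makes the speed and amplitude very small. We give no useful estimate of the required $N$. The attraction is local, so the network must first be brought near the manifold. The construction uses $J^T$ and is not a biological learning rule. Theorem~\ref{thm:off} concerns slow motion and does not exclude, for example, a fast limit cycle elsewhere in state space. The proofs also use Gaussian couplings and an odd nonlinearity.

The main open problem is quantitative: to find the best tradeoff among the size of the modulation, the distance from the edge, and the dimension and speed of the programmed dynamics.

\section*{Methods}

The first two sections collect probabilistic and dynamical tools. The next three prove Theorem~\ref{thm:edge} and Corollary~\ref{cor:geom}. The last proves Theorem~\ref{thm:off} and Corollary~\ref{cor:off}.

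We write $\langle x,y\rangle=x^Ty/N$, $\|x\|_p^p=N^{-1}\sum_i|x_i|^p$ and $\tr=N^{-1}\Tr$. An $N\times m$ matrix $X$ is viewed as a map from Euclidean $\R^m$ to $(\R^N,\|\cdot\|)$, with adjoint $X^*=X^T/N$. For a diagonal matrix $\Delta$, the norm $\|\Delta\|_2$ is that of its diagonal. If $|\Delta_{ii}|\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\Delta x\|\le\|\Delta\|_2^{2/3}\|x\|_6 .
\end{equation}
We work on the event that $\|f^0\|\le2I$ and that $J$ and its copies have norm at most $3g$. It fails with exponentially small probability. When a function of Gaussian variables is Lipschitz only on such an event, we apply Gaussian concentration to a Lipschitz extension. The symbol $o(1)$ refers to convergence in probability as $N\to\infty$. Constants $c,C$ never depend on $N$.

\subsection*{Gaussian tools}

A \emph{right query} $x$ reveals the answer $Jx$, and a \emph{left query} $y$ reveals $J^Ty$. We make boundedly many queries, each a function of earlier answers and of auxiliary randomness independent of $J$. Let $P$ and $P'$ project onto the spans of the right and left queries. Gaussian conditioning~\cite{bolthausen,bayati} gives
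\begin{equation}\label{eq:cond}
J=JP+P'JP^\perp+P'^\perp\tilde JP^\perp ,
\end{equation}
where the first two terms have been revealed and $\tilde J$ is an independent copy of $J$. We use two consequences.
\begin{enumerate}
\item[(G1)] If there are only right queries, with Gram--Schmidt basis $e_i$, then the $Je_i/g$ are exactly independent standard Gaussian vectors, independent of the auxiliary randomness.
\item[(G2)] Suppose a new query $x$ of bounded norm has projection $o(1)$ onto the span of the earlier queries on its own side, and onto that of the earlier answers on the other side. Then its answer is $g\|x\|\xi+o(1)$, with $\xi$ standard Gaussian and independent of the past. We call such an answer \emph{fresh}.
\end{enumerate}
A fresh answer, multiplied by a previously determined bounded matrix, has projection $o(1)$ onto any previously determined subspace of bounded dimension.

A family of vectors has \emph{limit} $(\mathsf x,\mathsf y,\dots)$ if it is within $o(1)$ of an array whose rows are independent copies of $(\mathsf x,\mathsf y,\dots)$. Inner products then converge to expectations.

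\begin{lemma}\label{lem:iso}
If $x_1,\dots,x_j$ are successive right queries to $\tilde J$ and $y$ is a fixed vector with $\|y\|\le1$, then
\[
\mathbb P\big(|\langle y,\tilde Jx_j\rangle|>gt\|x_j\|\big)\le2^{j/2}e^{-Nt^2/4}.
\]
\end{lemma}
\begin{proof}
Put $\xi_i=\tilde Je_i/g$. Then $\langle y,\tilde Jx_j\rangle^2\le g^2\|x_j\|^2\sum_i\langle y,\xi_i\rangle^2$. By (G1), $N$ times the sum is dominated by a chi-squared variable with $j$ degrees of freedom.
\end{proof}

\begin{lemma}\label{lem:bulk}
Let the orthogonal projections $P_1,P_2$ and the diagonal matrix $0\preceq D\preceq\Id$ be independent of $\tilde J$. Suppose $g^2\tr D^2\to\gamma^2$ and $0<\gamma<\gamma_1<1$. With high probability, $B=P_1\tilde JP_2D$ satisfies $\|B^j\|\le C\gamma_1^j$ for all $j$, where $C$ depends only on $g,\gamma,\gamma_1$.
\end{lemma}
\begin{proof}
We use Theorem 2.1 of Ref.~\cite{bbvh} in the following form. Let $X=A_0+\sum_i\xi_iA_i$ be self-adjoint of size $2N$, with independent standard Gaussian $\xi_i$. Suppose that $\|\sum_{i\ge1}A_i^2\|=O(1)$ and that the covariance matrix of the entries of $X$ has norm $O(1/N)$. Then, with high probability, the spectrum of $X$ lies within $o(1)$ of that of $A_0\otimes1+\sum_iA_i\otimes s_i$, where the $s_i$ are free semicircular variables.

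Fix a complex $\lambda$ with $|\lambda|\ge\gamma_1$ and write $B/\lambda=\sum_i\xi_iA_i$. On Fock space, $s_i=\ell_i+\ell_i^\dagger$ with $\ell_i^\dagger\ell_j=\delta_{ij}$. Put $\mathfrak a=\sum A_i\otimes\ell_i$ and $\mathfrak b=\sum A_i\otimes\ell_i^\dagger$. Since $\E[\tilde JM\tilde J]=g^2M^T/N$, the product $\mathfrak{ba}=\lambda^{-2}\E B^2\otimes1$ is $O(1/N)$. Hence
\[
1-\mathfrak a-\mathfrak b=(1-\mathfrak b)(1-\mathfrak a)+O(1/N).
\]
The numbers $\|\mathfrak a^j\|^2$ and $\|\mathfrak b^j\|^2$ are the norms of the $j$th iterates, applied to $\Id$, of the maps $Y\mapsto\sum A_i^\dagger YA_i$ and $Y\mapsto\sum A_iYA_i^\dagger$. For $Y\succeq0$, these maps are bounded above by $g^2|\lambda|^{-2}(\tr Y)D^2$ and $g^2|\lambda|^{-2}\tr(DYD)\Id$. Both $\|\mathfrak a^j\|$ and $\|\mathfrak b^j\|$ are therefore at most $C((\gamma+o(1))/\gamma_1)^j$, and $1-\mathfrak a-\mathfrak b$ has a uniformly bounded inverse.

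The quoted theorem, applied to the Hermitian dilation of $\Id-B/\lambda$, now gives $\|(\lambda-B)^{-1}\|\le C$. A finite net extends this bound to all $|\lambda|\ge\gamma_1$, and Cauchy's formula bounds $B^j$.
\end{proof}

\subsection*{Slow manifolds with constants independent of dimension}

Call a compact convex set of operators \emph{$(K,c)$-stable} if, for every continuous path $A(t)$ in it, solutions of $\dot\xi=A(t)\xi$ satisfy $\|\xi(t)\|\le Ke^{-c(t-t')}\|\xi(t')\|$ for $t\ge t'$. By Gronwall's inequality, its closed $c/2K$-neighborhood is $(K,c/2)$-stable. The next lemma is a version of the classical invariant manifold theorem~\cite{fenichel}. We include the Lyapunov--Perron proof because we need uniform constants.

\begin{lemma}\label{lem:slow}
Given $K,c$, there are $\epsilon_0,C$ with the following property. Consider a $C^1$ system $\dot z=S(z,y)$, $\dot y=G(z,y)$ on $\Omega=\{|z|\le\rho+1,\ \|y\|\le s\}$, in any finite dimensions. Suppose that $\partial_yG$ takes values in a $(K,c)$-stable set and that, for some $\epsilon\le\epsilon_0$,
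\[
\|S\|_{C^1}\le\epsilon,\qquad\|\partial_zG\|\le\epsilon,\qquad\|G(z,0)\|\le\epsilon s .
\]
Then the field is tangent to a $C^1$ graph $y=Y(z)$ over $|z|\le\rho$, with $\|Y\|\le C\epsilon s\le s/2$ and $\|Y'\|\le C\epsilon$. If a forcing $u(t)$ is added to the system, then, as long as the solution stays in $\Omega\cap\{|z|\le\rho\}$, the deviation $\xi=y-Y(z)$ obeys
\begin{equation}\label{eq:iss}
\|\xi(t)\|\le Ke^{-ct/2}\|\xi(0)\|+C\int_0^te^{-c(t-t')/2}\|u(t')\|\,dt' .
\end{equation}
\end{lemma}
\begin{proof}
Multiply $S$ by a cutoff that equals one near $\{|z|\le\rho\}$ and vanishes near $|z|=\rho+1$. For paths on $(-\infty,0]$, let $|z|_*=\sup_te^{ct/2}|z(t)|$.

Fix a continuous path $z$ in the larger ball. By convexity, $G(z,y)-G(z,\tilde y)=A(y-\tilde y)$ with $A$ in the stable set. A solution of the $y$ equation started at zero therefore stays within $K\epsilon s/c$ of zero, and any two solutions approach each other exponentially. Sending the starting time to $-\infty$ gives a unique solution $y[z]$ that remains in $\Omega$. Variation of constants gives
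\[
|y[z]-y[\tilde z]|_*\le(2K\epsilon/c)\,|z-\tilde z|_* .
\]
Conversely, given a path $y$, solve the $z$ equation backward from $z(0)$. The cutoff keeps the solution in the ball, and two such solutions satisfy
\[
|z-\tilde z|_*\le|z(0)-\tilde z(0)|+C\epsilon\,(|z-\tilde z|_*+|y-\tilde y|_*).
\]
For small $\epsilon$ and fixed $z(0)$, the composition of these maps is a contraction. Define $Y(z(0))=y(0)$ at its fixed point. The estimates show that $Y$ is $C\epsilon$-Lipschitz. Uniqueness gives $y(t)=Y(z(t))$ for all $t\le0$, which is invariance.

The same estimates show that the variational equation along this path has at most one solution of finite weighted norm with given $\delta z(0)$. Difference quotients with respect to $z(0)$ are bounded in that norm. By Arzel\`a--Ascoli they converge locally uniformly to this solution. The same compactness argument shows that the solution depends continuously on $z(0)$. Thus $Y$ is $C^1$.

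Finally,
\[
\dot\xi=G(z,y)-G(z,Y)-Y'\,[S(z,y)-S(z,Y)]+O(\|u\|)=(A(t)+O(\epsilon^2))\xi+O(\|u\|),
\]
which gives \eq{eq:iss}.
\end{proof}

\begin{lemma}\label{lem:quad}
Given a target $F$ and $\varepsilon>0$, there are $m>d$, $b\in\R^m$, a homogeneous quadratic map $Q:\R^m\to\R^m$ and $s>0$ with the following property. Every field within $s^3$ of $b+Q(w)$ in $C^1(|w|\le4)$ is tangent to a $C^1$ graph $w(z)$ over its first $d$ coordinates, $|z|\le2$, with $|w(z)-(z,1,0,\dots,0)|\le\varepsilon/2$. On this graph $\dot z=s^2\hat F(z)$, where $\|\hat F-F\|_{C^1(\Ball)}\le\varepsilon$ and $z\cdot\hat F(z)\le-c$ for $1\le|z|\le1+c$. Near the graph, $w-w(z)$ obeys \eq{eq:iss}. The constants are uniform over these fields.
\end{lemma}
\begin{proof}
By $C^1$ approximation we may take $F(z)=\sum_{j=0}^pF_jz^{\otimes j}$ to be a polynomial. Use coordinates $w=(w_1,w_0,w_2,\dots,w_p)$ with $w_j\in(\R^d)^{\otimes j}$ and $w_1=z$. Define $b+Q$ by
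\[
\dot z=s^2\Big(F_0+w_0\sum_{j\ge1}\theta^{1-j}F_jw_j\Big),\qquad
\dot w_0=\tfrac12(1-w_0^2),\qquad
\dot w_j=-w_0w_j+\theta z\otimes w_{j-1}\quad(j\ge2).
\]
Put $y_0=w_0-1$ and $y_j=w_j-\theta^{j-1}z^{\otimes j}$, so that $y_1=0$. On $|z|\le3$, $|y|\le s$, we have $\dot y_0=-y_0-y_0^2/2$ and
\[
\dot y_j=-y_j+\theta z\otimes y_{j-1}-\theta^{j-1}y_0z^{\otimes j}-y_0y_j+O(s^2),
\]
with the error bounded in $C^1$. Also $\dot z=s^2(F(z)+\pi(z,y))$, where the polynomial $\pi$ vanishes at $y=0$.

Choose first $\theta$ and then $s$ small. The region then lies in $|w|\le4$, and $\partial_y\dot y$ is within $1/2$ of $-\Id$. Lemma~\ref{lem:slow} applies with $\rho=2$ and $\epsilon=O(s)$, also after a perturbation of size $s^3$. The graph has $\|Y\|_{C^1}=O(s)$, so $\hat F=F+O(s)$ in $C^1$ and $w(z)=(z,1,0,\dots,0)+O(\theta+s)$. The inward condition follows from that of $F$.
\end{proof}

\subsection*{Construction of the input}

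\subsubsection*{The ordered response}

Assume $\chi\le1$. Draw $h^{(0)}$ with independent $\mathcal N(0,q)$ entries, and iterate
\begin{equation}\label{eq:iter}
h^{(j+1)}=J\phi(h^{(j)})+f^0 .
\end{equation}
By (G1) and induction, the iterates have a centered Gaussian limit with variance $q$. The variable $\mathsf h^{(0)}$ is independent of the others, and $\E\mathsf h^{(i+1)}\mathsf h^{(j+1)}=\Psi(\E\mathsf h^{(i)}\mathsf h^{(j)})$. Here $\Psi(t)=I^2+g^2\E\phi(\mathsf x)\phi(\mathsf y)$ for centered Gaussians with variance $q$ and covariance $t$. The limiting Gram matrix of the queries is nonsingular. Indeed, if the iterates so far have a joint density, their images under $\phi$ are linearly independent, and the next covariance matrix is again nonsingular.

We have $\Psi(q)=q$, and $0<\Psi'(t)=g^2\E\phi'(\mathsf x)\phi'(\mathsf y)<\chi$ for $0\le t<q$. Hence the iterates $\Psi^j(0)$ increase to $q$. The residual $e(h)=h-J\phi(h)-f^0$ therefore satisfies
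\begin{equation}\label{eq:resid}
\|e(h^{(k)})\|^2=2q-2\Psi^k(0)+o(1),
\end{equation}
which is small for large $k$. Stop after $k$ queries, and put $h^\circ=h^{(k)}$ and $D^\circ=\operatorname{diag}\phi'(h^\circ)$.

\subsubsection*{Marginal modes and gains}

Now let $\chi=1$, and take $m,b,Q,s$ from Lemma~\ref{lem:quad}. The remaining parameters are chosen in this order: $k$ and a small $\sigma\in(0,1)$, then a small amplitude $a$, and last a large integer $n$. We write $X\approx X'$, and call the difference \emph{negligible}, if $\|X-X'\|\le\delta_n+o(1)$ for deterministic $\delta_n\to0$. Constants do not depend on $n$ or, until it is fixed, on $a$.

Draw a standard Gaussian $N\times m$ matrix $X_0$, and put $X_{j+1}=JD^\circ X_j$ for $j<n$. These answers are fresh. Because $g^2\E(\mathsf D^\circ)^2=1$, their limits are independent standard Gaussian vectors in $\R^m$, independent of the iterates. Define
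\[
U_0=n^{-1/2}\sum_{j<n}X_j,\qquad U=U_0(U_0^*U_0)^{-1/2}.
\]
Then $U^*U=\Id$ and $U=U_0+o(1)$. Since $JD^\circ U_0-U_0=n^{-1/2}(X_n-X_0)$, we have $JD^\circ U\approx U$.

Let $P$ project onto the span of all right queries so far, and let $P_U=UU^*$. Let $\mathcal G$ be the span of the columns of $X_0$ and all answers so far, and let $\mathcal G_0=P_U^\perp\mathcal G\subset\mathcal G$. By (G1), $\mathcal G$ is spanned by boundedly many independent standard Gaussian vectors. Thus $PJ^TJP=g^2P+o(1)$ and, with high probability,
\begin{equation}\label{eq:six}
\|\xi\|_6\le2\|\xi\|\qquad\text{for all }\xi\in\mathcal G .
\end{equation}

Next make the left queries $U$. By \eq{eq:cond}, $W=P^\perp J^TU/g$ has a standard Gaussian limit independent of the earlier ones. The columns of $D^\circ U$ lie in the range of $P$, so $PJ^TU\approx PJ^TJD^\circ U\approx g^2D^\circ U$. Therefore
\begin{equation}\label{eq:left}
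J^TU\approx g^2D^\circ U+gW .
\end{equation}
With $\kappa=g\,\E\mathsf D^\circ>0$, define the new gains from the rows $U_i,W_i$ by
\begin{equation}\label{eq:gain}
D_{ii}=D^\circ_{ii}\,\beta(U_i,W_i),\qquad
\beta(u,w)=1-\sigma\exp\big(-\tfrac12|w+2u/\kappa|^2\big).
\end{equation}
Then $g^2\tr D^2\to\gamma^2=\E\beta^2<1$. Fix $\gamma_1\in(\gamma,1)$.

Let $\mathcal F$ denote everything revealed so far. By \eq{eq:cond},
\[
JD=UV^*+L+B,\qquad V=DJ^TU,\quad L=P_U^\perp JPD,\quad B=P_U^\perp\tilde JP^\perp D .
\]
The matrices $U,V,L,D$ are determined by $\mathcal F$, and the range of $L$ lies in $\mathcal G_0$. We have thus separated a part of bounded rank from a random bulk, as in the theory of outlier eigenvalues~\cite{tao}.

\begin{lemma}\label{lem:parts}
We have $V^*U\approx\Id$, $LU\approx0$ and $V^*|_{\mathcal G_0}\approx0$. With high probability, $\|L^j\|+\|B^j\|\le C\gamma_1^j$ for all $j$.
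\end{lemma}
\begin{proof}
By \eq{eq:left}, $V^*U\approx\E[\beta\,(\mathsf U+\kappa\mathsf W)\mathsf U^T]$. Given $\mathsf U$, the density of $\mathsf W$ times the exponential in \eq{eq:gain} is proportional to a Gaussian density centered at $-\mathsf U/\kappa$. The term containing $\sigma$ therefore vanishes, and the expectation is $\Id$.

The function $\beta$ is invariant under simultaneous orthogonal transformations of its arguments. Hence $\E[\beta\mathsf U]=\E[\beta\mathsf W]=0$ and $\E[\beta\mathsf U\mathsf U^T]=\bar\beta\,\Id$ for a scalar $\bar\beta$. Also $\E[\mathsf X_j\mid\mathsf U,\mathsf W]=\mathsf U/\sqrt n$ for $j<n$. It follows that $DU-\bar\beta D^\circ U$ has inner product $o(1)$ with every right query, whether $\phi(h^{(j)})$ or $D^\circ X_j$. Their limiting Gram matrix is nonsingular, so
\begin{equation}\label{eq:pdu}
PDU=\bar\beta D^\circ U+o(1).
\end{equation}
This gives $LU\approx\bar\beta P_U^\perp U=0$.

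The limit $\xi$ of a unit vector in $\mathcal G_0$ is jointly Gaussian with $(\mathsf h^\circ,\mathsf U,\mathsf W)$ and uncorrelated with $\mathsf U,\mathsf W$. Thus $(\xi,\mathsf h^\circ)$ is independent of $(\mathsf U,\mathsf W)$, and \eq{eq:left} gives $V^*|_{\mathcal G_0}\approx0$. Moreover, $\E[\xi^2\mid\mathsf h^\circ]$ is nondecreasing in $|\mathsf h^\circ|$, whereas $\mathsf D^\circ$ is decreasing. Chebyshev's association inequality gives
\[
g^2\E[\mathsf D^2\xi^2]\le g^2\,\E\beta^2\;\E(\mathsf D^\circ)^2\;\E\xi^2=\gamma^2 .
\]
The convergence is uniform over unit vectors because $\mathcal G_0$ has bounded dimension. Since $\|JP\|=g+o(1)$, we obtain $\|L|_{\mathcal G_0}\|\le\gamma+o(1)$. This bounds $L^j$, and Lemma~\ref{lem:bulk} bounds $B^j$.
\end{proof}

Define approximate right and left eigenvectors by
\[
R=\sum_{j=0}^nB^jU,\qquad \Lambda_0=\sum_{j=0}^n(B^T)^jV,\qquad \Lambda=\Lambda_0(R^*\Lambda_0)^{-1}.
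\]
By Lemma~\ref{lem:iso}, $\langle y,B^jx\rangle=o(1)$ whenever $j\ge1$ and $x,y$ are bounded and determined by $\mathcal F$. Together with Lemma~\ref{lem:parts}, this gives
\[
V^*R\approx\Lambda_0^*U\approx\Lambda_0^*R\approx\Id,\qquad LR\approx0,\qquad\Lambda_0^*|_{\mathcal G_0}\approx0 .
\]
Since $BR\approx R-U$ and $\Lambda_0^*B\approx\Lambda_0^*-V^*$, we conclude that
\begin{equation}\label{eq:eig}
\Lambda^*R=\Id,\qquad JDR\approx R,\qquad\Lambda^*JD\approx\Lambda^*,\qquad\|R\|,\|\Lambda\|\le C .
\end{equation}

Now expand $(JD)^j$ for fixed $j$. Any word with a factor $B$ between two factors $UV^*+L$ is $o(1)$, and $(UV^*+L)^l\approx UV^*+L^l$ for $l\ge1$. Therefore
\begin{equation}\label{eq:powers}
(JD)^j\approx B^j+\sum_{\substack{i+l+i'=j\\ l\ge1}}B^i(UV^*+L^l)B^{i'}\approx R\Lambda^*+O(j^2\gamma_1^j).
\end{equation}
This expresses the gap between the $m$ marginal directions and all others.

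\subsubsection*{Distribution of the modes over neurons}

Put $\Gamma=J^T\Lambda$. Its rows describe how each neuron's rate drives the marginal modes.

\begin{lemma}\label{lem:law}
We have $R\approx\bar R$ and $\Gamma\approx\bar\Gamma$, where the rows of $(\bar R,\bar\Gamma)$, jointly with those of the array approximating $(h^\circ,U,W)$, are independent copies of
\[
\mathsf R=\mathsf U+\zeta,\qquad\mathsf G=g^2\mathsf D^\circ\mathsf U+g\mathsf W+\zeta' .
\]
Here $\zeta,\zeta'$ are centered isotropic Gaussian vectors, independent of each other and of $(\mathsf h^\circ,\mathsf U,\mathsf W)$. Their variances do not depend on $n$.
\end{lemma}
\begin{proof}
Evaluate $BU,B^2U,\dots$ by right queries to $\tilde J$. By \eq{eq:pdu}, the first block of queries, $P^\perp DU$, has limiting Gram matrix $g^{-2}(\E[\beta^2\mathsf U_1^2]-\bar\beta^2)\Id$. Each later block is $D$ times a fresh answer, up to $o(1)$. Its answer is thus fresh, with $\gamma^2$ times the previous covariance. Summing the geometric series gives the claim for $R$.

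For $\Gamma$, write
\[
J^T\Lambda=J^TU\,U^*\Lambda+(P_U^\perp JP)^T\Lambda+P^\perp\tilde J^TP_U^\perp\Lambda .
\]
The first term is given by \eq{eq:left}, up to a negligible error. The second is negligible because $P_U^\perp JP$ has range in $\mathcal G_0$. The third is $\approx\sum_{j=1}^{n+1}\Gamma_j$, where $\Gamma_0=J^TU$ and $\Gamma_{j+1}=P^\perp\tilde J^TP_U^\perp D\Gamma_j$.

Evaluate these terms by left queries, after the right ones. The first block, $P_U^\perp V$, is determined by $\mathcal F$, so by (G1) it has projection $o(1)$ onto the right answers. Its Gram matrix is $\approx(\E[\mathsf D^2(g^2\mathsf D^\circ\mathsf U_1+g\mathsf W_1)^2]-1)\Id$, which does not depend on $n$. By (G2) its answer is fresh. So are the later answers, whose covariances again decrease by the factor $\gamma^2$.
\end{proof}

In particular, \eq{eq:holder} gives, uniformly over diagonal $\Delta$ with $|\Delta_{ii}|\le1$,
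\begin{equation}\label{eq:deloc}
\|\Delta R\|+\|\Delta\Gamma\|\le C\|\Delta\|_2^{2/3}+\text{negligible}.
\end{equation}

\subsubsection*{Signs of the operating points}

Let $\varrho_i>0$ solve $\phi'(\varrho_i)=D_{ii}$. We take $h_i^\star=\pm\varrho_i$, so that $\operatorname{diag}\phi'(h^\star)=D$ for every choice of signs.

Consider the linear map that sends a bounded Lipschitz function $\vartheta$ to the quadratic map
\[
w\mapsto\tfrac\sigma2\,\E\big[\vartheta(\mathsf R,\mathsf G)\,\phi''(\varrho)\,\mathsf G\,(\mathsf R\cdot w)^2\big].
\]
It is onto. Otherwise a nonzero polynomial $p$ would satisfy $\E[\vartheta\,\phi''(\varrho)\,p(\mathsf R,\mathsf G)]=0$ for all $\vartheta$. The choice $\vartheta(x)=p(x)e^{-|x|^2}$ contradicts this, since $\phi''(\varrho)<0$ and $(\mathsf R,\mathsf G)$ has a density. After rescaling, some $\vartheta$ with $|\vartheta|\le1$ is therefore sent to $\nu Q$, with $\nu>0$. Neither $\vartheta$ nor $\nu$ depends on $n$.

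Choose the signs independently. With probability $1-\sigma$, keep the sign of $h_i^\circ$. Otherwise, draw a sign with mean $\vartheta(R_i,\Gamma_i)$. We claim that, as quadratic maps,
\begin{equation}\label{eq:tensor}
\frac1{2N}\sum_i\phi''(h_i^\star)\,\bar\Gamma_i\,(\bar R_i\cdot w)^2\approx\nu Q(w).
\end{equation}
The variance due to the random signs is $O(1/N)$. In the conditional mean, Cauchy--Schwarz and the finite sixth moments let us replace $R,\Gamma,h^\circ,U,W$ by their independent-row approximations. The law of large numbers then applies. The retained signs contribute zero, since $\phi''$ is odd and $(\varrho,\mathsf R,\mathsf G)$ depends on $\mathsf h^\circ$ only through $|\mathsf h^\circ|$. The redrawn signs contribute $\nu Q$.

The input is
\begin{equation}\label{eq:input}
f=h^\star-J\phi(h^\star)+a^2\nu Rb .
\end{equation}
Log-concavity gives $\phi'(x+t)\le\phi'(x)\phi'(t)$ for $x,t\ge0$. Hence $0\le\varrho_i-|h_i^\circ|\le\omega$, where $\omega>0$ solves $\phi'(\omega)=1-\sigma$. It follows that $\|h^\star-h^\circ\|\le\omega+2\sqrt{\sigma q}+o(1)$, and
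\[
\|f-f^0\|\le\|e(h^\circ)\|+(1+3g)(\omega+2\sqrt{\sigma q})+Ca^2+o(1).
\]
By \eq{eq:resid}, this is below $\varepsilon$ if $k$ is large and $\sigma$, then $a$, are small. The construction uses $O(k+nm)$ products with $J$ and $J^T$, because $B=P_U^\perp JP^\perp D$.

\subsection*{Stability under changes of gain}

A displacement with small root mean square can change a few gains by order one. The Jacobian then changes by order one in operator norm, so linear stability does not by itself give a basin of fixed size. The next lemma supplies the missing estimate. Put $\Pi=\Id-R\Lambda^*$ and $\mathcal Y=\ker\Lambda^*$.

\begin{lemma}\label{lem:robust}
There are $\epsilon_1,K,c>0$ such that, for all large $n$ and with high probability, the set
\[
\big\{\Pi(J(D+\Delta)-\Id)|_{\mathcal Y}:\ \Delta\text{ diagonal},\ |\Delta_{ii}|\le1,\ \|\Delta\|_2\le\epsilon_1\big\}
\]
is $(K,c)$-stable.
\end{lemma}
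\begin{proof}
Let $A_0$ be the element with $\Delta=0$. By \eq{eq:eig}, $(\Pi JD)^j\Pi\approx\Pi(JD)^j$ for fixed $j$. By \eq{eq:powers}, this has norm below $1/2$ for some $j$ independent of $n$. The powers of $\Pi JD|_{\mathcal Y}$ thus decay geometrically, and the exponential series gives $\|e^{tA_0}\|\le Ce^{-c_0t}$.

We next show that, for fixed $j$ and small $\epsilon_1$, uniformly over admissible $\Delta,\Delta'$,
\begin{equation}\label{eq:sparse}
\|\Delta(\Pi JD)^j\Pi J\Delta'\|\le C_j\epsilon_1^{1/3}+\text{negligible}.
\end{equation}
By \eq{eq:deloc}, it suffices to bound $\Delta J(DJ)^j\Delta'$. Split the leftmost $J$ into $J-\tilde JP^\perp$ and $\tilde JP^\perp$. The first part has range in $\mathcal G$, so Eqs.~\ref{eq:holder} and~\ref{eq:six} bound its contribution by $C_j\epsilon_1^{2/3}$.

In the second part, entries of $\Delta,\Delta'$ of magnitude at most $\sqrt{\epsilon_1}$ contribute at most $C_j\sqrt{\epsilon_1}$. Each matrix has at most $\epsilon_1N$ other entries. It remains to bound $\langle y,\tilde JP^\perp(DJ)^jx\rangle$ for unit vectors with at most $\epsilon_1N$ nonzero entries. Taking a $1/4$-net on each support, we need only consider $(9e/\epsilon_1)^{2\epsilon_1N}$ pairs $x,y$. Given $\mathcal F$, each expression is evaluated by $j+1$ right queries to $\tilde J$, the last of norm at most $(3g)^j$. Lemma~\ref{lem:iso}, with $t^2=9\epsilon_1\log(9e/\epsilon_1)$, and a union bound prove \eq{eq:sparse}.

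Now take a path $A_0+E(t)$ in the set, with $E(t)=\Pi J\Delta(t)$, and let $\mathcal U(t)$ be its propagator. Two applications of Duhamel's formula give
\[
\mathcal U(t_0)=e^{t_0A_0}+\int_0^{t_0}e^{(t_0-t)A_0}E(t)e^{tA_0}dt
+\int_0^{t_0}\!\!\int_0^te^{(t_0-t)A_0}E(t)e^{(t-t')A_0}E(t')\,\mathcal U(t')\,dt'dt .
\]
The first two terms are at most $C(1+t_0)e^{-c_0t_0}$. Fix $t_0$ so that this is below $1/4$. On $[0,t_0]$ we have $\|\mathcal U\|\le e^{Ct_0}$. The last term contains $\Delta(t)e^{(t-t')A_0}\Pi J\Delta(t')$. Truncating the exponential series at a large fixed order and using \eq{eq:sparse} makes this term less than $1/4$, for small $\epsilon_1$ and large $n$. Thus $\|\mathcal U(t_0)\|\le1/2$ for every path, and iteration proves the lemma.
\end{proof}

\paragraph*{The ordered case.} If $\chi<1$, the same proof applies with no selected modes. Take $D=D^\circ$, $\beta=1$, $P_U=0$, $\Pi=\Id$ and $\gamma^2=\chi$, and let $\mathcal G_0=\mathcal G$ be spanned by the answers in \eq{eq:iter}. The bounds on $L^j$ and $B^j$ are unchanged, and \eq{eq:powers} holds without $R\Lambda^*$. The resulting $\epsilon_1,K,c$ do not depend on $k$, which affects only the $o(1)$ terms.

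\subsection*{Reduction to the target dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Write $h=h^\star+ax$ and $x=Rw+y$, with $w=\Lambda^*x$ and $y\in\mathcal Y$. Let
\[
\psi(x)=a^{-1}[\phi(h^\star+ax)-\phi(h^\star)]-Dx,\qquad
\Delta(x)=\psi'(x)=\operatorname{diag}[\phi'(h^\star+ax)-\phi'(h^\star)] .
\]
With the input of \eq{eq:input}, the network equation is exactly
\[
\dot w=S=\Lambda^*(JD-\Id)x+\Gamma^*\psi(x)+a\nu b,\qquad
\dot y=G=\Pi(JD-\Id)x+\Pi J\psi(x).
\]
Since $n$ is chosen after $a$, we may take every negligible error to be below $a^2$.

On $|w|\le5$, $\|y\|\le1$, we have $|\Delta_{ii}|\le1$ and $\|\Delta\|_2\le Ca$. For small $a$, the derivative $\partial_yG$ therefore lies in the set of Lemma~\ref{lem:robust}. By Eqs.~\ref{eq:eig} and~\ref{eq:deloc}, $\partial_wG$ and both partial derivatives of $S$ are $O(a^{2/3})$. At the origin, $G=0$ and $S=a\nu b$. Lemma~\ref{lem:slow} gives an invariant graph $y=Y(w)$ over $|w|\le4$, with $\|Y\|_{C^1}=O(a^{2/3})$.

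At $w=0$, the reduced field $S(w,Y(w))$ equals $a\nu b+O(a^{4/3})$. By \eq{eq:deloc}, its derivative is
\[
\Gamma^*\Delta(Rw+Y)(R+Y')+O(a^2)=\bar\Gamma^*\Delta(Rw+Y)\bar R+O(a^{4/3}).
\]
We have $\|\Delta(Rw+Y)-\Delta(\bar Rw)\|_2=O(a^{5/3})$. By Cauchy--Schwarz and the fourth moments of $\bar\Gamma,\bar R$, replacing one by the other costs $O(a^{5/3})$. Taylor's theorem gives
\[
\Delta(\bar Rw)_{ii}=a\phi''(h_i^\star)\,\bar R_i\cdot w+O(a^2|\bar R_i|^2).
\]
With \eq{eq:tensor}, the derivative is therefore $a\nu Q'(w)+O(a^{4/3})$. Thus
\[
S(w,Y(w))=a\nu\,[\,b+Q(w)+O(a^{1/3})\,]\qquad\text{in }C^1(|w|\le4).
\]
For small $a$, Lemma~\ref{lem:quad} applies to the bracket. This proves (R1) with $\eta=a\nu s^2$ and
\[
H(z)=h^\star+a\,[Rw(z)+Y(w(z))].
\]
The map $H$ is an embedding, since $z$ consists of the first $d$ coordinates of $a^{-1}\Lambda^*(H(z)-h^\star)$.

For (ii), note that $\|\psi\|=O(a^{2/3})$ on the graph, so $\phi(H(z))=\phi(h^\star)+aDRw(z)+O(a^{5/3})$. By Lemma~\ref{lem:law} and orthogonal invariance, $(DR)^*DR\approx c_1\Id$ with $c_1>0$. Take $\alpha=a\sqrt{c_1}$, and let $\Xi$ be the orthonormalized first $d$ columns of $DR$. The bound on $w(z)$ in Lemma~\ref{lem:quad} gives (ii) for small $a$.

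Now fix $a$ and $n$, and consider a trajectory starting at a small distance $\delta$ from $H(\Ball)$. Initially $y-Y(w)$, $w-w(z)$ and $(|z|-1)_+$ are $O(\delta)$. Until the trajectory leaves the domains of the two reductions, \eq{eq:iss} gives $\|y-Y(w)\|\le C\delta e^{-ct}$. Hence $w$ obeys the reduced equation with a forcing of this size. A second use of \eq{eq:iss} gives $|w-w(z)|\le C\delta e^{-ct}$, with new constants. Then $\dot z=\eta\hat F(z)+O(\delta e^{-ct})$. For small $\delta$, the inward condition in Lemma~\ref{lem:quad} brings $z$ into $\Ball$ in time $O(\delta)$ and keeps it there. These bounds prevent any exit from the domains and prove (R2).

For (iii), changing $J$ and $f$ by at most $a^3$ changes the equation for $x$ by $O(a^2)$ in $C^1$. This is within all the error bounds above, and a small neighborhood of a stable set is stable. For several targets, use a common polynomial degree in Lemma~\ref{lem:quad} and common $k,\sigma,a,n,D,R$. In \eq{eq:input}, only the signs and the last term then differ.
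\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geom}]
For small $\rho,\theta>0$, consider the embedded closed curve
\[
z_a(t)=\rho\,\big(\Sigma_a^{1/2}(\cos t,\cos2t,\dots,\cos dt)^T,\ \theta\cos t,\ \theta\sin t\big)
\]
in the unit ball of $\R^{d+2}$. Its covariance is $\frac12\rho^2(\Sigma_a\oplus0+O(\theta))$. It is a hyperbolic attracting periodic orbit of a target. To construct one, let the last two coordinates follow a stable planar limit cycle, let the deviation of the others from their prescribed function of the phase decay exponentially, and interpolate to $-z$ away from the curve.

The orbit and its period vary continuously under $C^1$ perturbations. Apply Theorem~\ref{thm:edge} to these targets with a sufficiently small accuracy $\varepsilon'$. By (ii), $\tilde\Sigma_a/(N\alpha^2)$ is within $O(\varepsilon')$, in trace norm, of $\Xi\,\mathrm{Cov}(z)\,\Xi^*$, where the covariance is taken along the perturbed orbit. Both $\dim$ and $\mathrm{OS}$ are continuous in this norm, and are unchanged by rescaling and by a common isometry.
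\end{proof}

\subsection*{Slow points away from the edge}

Let $\hat\chi(h)=g^2\|\phi'(h)\|^2$, and recall that $e(h)=h-J\phi(h)-f^0$. We first locate all approximate fixed points at which $\hat\chi$ is at most slightly above one. We then show that slow motion is unstable everywhere else.

\subsubsection*{A uniform determinant bound}

\begin{lemma}\label{lem:det}
Fix $\mu>0$. Uniformly over diagonal $0\preceq D\preceq\Id$, the matrix $A=\Id-JD$ satisfies
\[
\frac1{2N}\log\det(\mu+A^TA)\le\tfrac12\log\max(1,g^2\tr D^2)+\sqrt\mu+o(1).
\]
\end{lemma}
\begin{proof}
Fix $D$ and put $x=g^2\tr D^2$. A minor of $A$ with rows $S$ and columns $S'$ is a signed sum, over $E\subset S\cap S'$, of the minors of $JD$ with rows $S\setminus E$ and columns $S'\setminus E$. These terms are orthogonal in $L^2$. One of order $l$ has second moment $l!\,N^{-l}\prod_{i\in S'\setminus E}g^2D_{ii}^2$, so those of order $l$ contribute at most $x^l$ in total. The Cauchy--Binet formula now gives
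\[
\E\det(\mu+A^TA)\le\sum_{j=0}^N\binom Nj^2\mu^j\sum_{l=0}^Nx^l\le(N+1)(1+\sqrt\mu)^{2N}\max(1,x)^N .
\]
By Jensen's inequality, the claimed bound holds in expectation.

The normalized logarithm is $(2\sqrt{\mu N})^{-1}$-Lipschitz in $A$ for the Frobenius norm. Fixed deviations from its mean therefore have probability at most $2e^{-cN^2}$. A net of any fixed mesh for the entries of $D$ has $e^{O(N)}$ points, so a union bound gives uniformity.
\end{proof}

\subsubsection*{Volume of approximate fixed points}

\begin{lemma}\label{lem:points}
Consider the points $h$ with $\|e(h)\|\le\varepsilon_1$ and $\hat\chi(h)\le1+\varepsilon_1$.
\begin{enumerate}
\item[(a)] If $\chi>1$ and $\varepsilon_1$ is small, with high probability there are none.
\item[(b)] If $\chi<1$, then for every $\rho>0$ and every sufficiently large $k$ there is $\varepsilon_1>0$ such that, with high probability, all of them lie within $\rho$ of $h^{(k)}$.
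\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A planted measure.} Every point with $\|e(h)\|\le1$ has $\|h\|\le C_0$ for a constant $C_0$. Let $p_v$ be the density of $\mathcal N(0,v\,\Id)$ on $\R^N$, and put $f_h=h-J\phi(h)$. On $\|h\|\le C_0$, define
\[
\mathbb Q(dh,dJ,dh^{(0)})=p_{I^2}(f_h)\,dh\;\mathbb P(dJ,dh^{(0)}).
\]
Its marginal density in $h$ is $p_{v(h)}(h)$, where $v(h)=I^2+g^2\|\phi(h)\|^2$. Given $h$, Gaussian regression gives, with $v=v(h)$ and $r=\phi(h)$,
\begin{equation}\label{eq:planted}
J=\frac{g^2}v\,hr^*+\tilde J\Big(\Id-\frac{g^2\,rr^*}{\sqrt v(\sqrt v+I)}\Big).
\end{equation}
Let $\mathbb Q_0$ be the probability measure with the same conditional law and with $h$ drawn from $p_q$.

An event that is exponentially unlikely under $\mathbb Q_0$ has exponentially small $\mathbb Q$-measure. To see this, note that $p_v(h)\le e^{CN|v-v'|}p_{v'}(h)$ on the relevant range. On $\{|v(h)-q|\le\theta\}$ we thus have $\mathbb Q\le e^{C\theta N}\mathbb Q_0$, and we may choose $\theta$ small. Cover the other values of $v(h)$ by $O(N)$ intervals of length $1/N$. The interval at $v$ has mass at most $C$ times the $p_v$-probability that $|v(h)-v|\le1/N$. Under $p_v$, the quantity $v(h)$ concentrates at $I^2+g^2\E\phi(\sqrt vZ)^2$. This stays away from $v$ by the uniqueness in \eq{eq:q}, so the total mass is exponentially small.

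\emph{The exceptional event.} In case (a), let $\mathcal E=\{\hat\chi(h)\le(1+\chi)/2\}$. It is exponentially unlikely under $\mathbb Q_0$ by Hoeffding's inequality.

In case (b), let $x^{(j)}$ be the iterates of \eq{eq:iter} from $h^{(0)}$, with $f_h$ in place of $f^0$. Let $\mathcal E=\{\|x^{(k)}-h\|\ge\rho/2\}$. Under $\mathbb Q_0$, \eq{eq:planted} shows that $f_h$ and $Jr$ have independent Gaussian limits with variances $I^2$ and $q-I^2$. On $r^\perp$, the matrix $J$ is Gaussian and independent of both. We may therefore treat $r$ as the first query. As before, $(h,x^{(j)})$ has a Gaussian limit with variances $q$ and covariance $\Psi^j(0)$. For large $k$, the distance $\|x^{(k)}-h\|$ thus converges to a number below $\rho/4$. On bounded sets it is a Lipschitz function of $(h,\tilde J,h^{(0)})$, with a constant independent of $N$. Gaussian concentration makes $\mathcal E$ exponentially unlikely.

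In both cases, $\mathbb Q(\mathcal E)\le e^{-4\theta N}$ for some $\theta\in(0,1)$ and all large $N$.

\emph{Comparing volumes.} Let $\mathcal V$ be the volume of the set of $h$ for which $\|e(h)\|\le(1+\theta)s$ and $\mathcal E$ occurs. Let $\mathcal V_s$ be the volume of a ball of radius $s$. Since $f^0=f_h-e(h)$ and $\|f^0\|\le2I$, we have $p_{I^2}(f^0)\le e^{CsN}p_{I^2}(f_h)$ on this set. Integrating over $f^0$, on our standing event and for small $s$, gives
\begin{equation}\label{eq:vol}
\E\mathcal V\le e^{CsN}(1+\theta)^N\mathcal V_s\,\mathbb Q(\mathcal E)\le e^{-2\theta N}\mathcal V_s .
\end{equation}

Suppose that some $h$ violates the lemma. Let $A=\Id-J\operatorname{diag}\phi'(h)$ and $M=(\mu+A^TA)^{-1/2}$, with $\sqrt\mu=\theta/3$. For small $\varepsilon_1$, Lemma~\ref{lem:det} gives $\det M\ge e^{-\theta N}$. If $x$ is uniform in the ball of radius $s$, then $\E\|Mx\|_4^4\le3s^4/\mu^2$. Since $\|AM\|\le1$, Taylor's theorem shows that at least half of these $x$ satisfy
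\[
\|e(h+Mx)\|\le\varepsilon_1+s+Cs^2/\mu\le(1+\theta)s,
\]
provided $s$ and then $\varepsilon_1$ are small.

Each such point $h'=h+Mx$ has $\|h'-h\|\le s/\sqrt\mu$ and $\|f_{h'}-f^0\|\le2s$. The function $\hat\chi$ is Lipschitz, and the $k$th iterate is Lipschitz in the input. For small $s$, the event $\mathcal E$ therefore occurs at $h'$. Thus a single violation forces $\mathcal V\ge\frac12e^{-\theta N}\mathcal V_s$. By \eq{eq:vol} and Markov's inequality, this has vanishing probability.
\end{proof}

\subsubsection*{Amplification along slow trajectories}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
First let $\chi<1$. By the ordered case of Lemma~\ref{lem:robust}, there are $\rho_0,K,c$, independent of $k$, such that all Jacobians in the ball of radius $\rho_0$ about $h^{(k)}$ lie in a $(K,c)$-stable set. Within this ball, $x=h-h^{(k)}$ obeys
\[
\dot x=A(t)x-e(h^{(k)})+f-f^0,
\]
with $A(t)$ in that set. Put $\rho=\rho_0/4K$. By \eq{eq:resid}, the forcing is below $c\rho/2K$ for large $k$ and small $\varepsilon$. Trajectories starting within $\rho$ of $h^{(k)}$ then remain in the larger ball. Their velocities and mutual distances decay exponentially. They therefore converge to a common fixed point $h_f$, which lies within $\rho/2$ of $h^{(k)}$.

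In either phase, take $\varepsilon_1$ from Lemma~\ref{lem:points}, and let $2\varepsilon\le\varepsilon_1$. A slow trajectory has $\|e(h(t))\|\le\varepsilon_1$ on $[0,T]$. Either $\chi<1$ and it converges to $h_f$, or $\hat\chi(h(t))>1+\varepsilon_1$ throughout $[0,T]$. We bound $\mathcal A_T$ in the latter case.

For fixed $j,l$, uniformly over diagonal matrices with entries in $[0,1]$,
\begin{equation}\label{eq:wick}
\tr\big[(JD_j\cdots JD_1)^T(JD_l'\cdots JD_1')\big]=\delta_{jl}\prod_{i=1}^jg^2\tr(D_iD_i')+o(1).
\end{equation}
For deterministic diagonal matrices, this holds in expectation by Wick's formula, since only the nested pairing of the factors $J^T$ with the factors $J$ contributes at leading order. The trace is $C/\sqrt N$-Lipschitz in the Frobenius norm on $\{\|J\|\le3g\}$. Concentration and a net give uniformity, as in Lemma~\ref{lem:det}.

Put $D(t)=\operatorname{diag}\phi'(h(t))$ and $\chi(t,t')=g^2\tr(D(t)D(t'))\ge0$. The Dyson series for $\Phi_T$ converges uniformly for fixed $T$, so \eq{eq:wick} gives
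\[
\mathcal A_T=e^{-2T}\sum_{j\ge0}\ \int_{0<t_1<\dots<t_j<T}\ \int_{0<t_1'<\dots<t_j'<T}\ \prod_{i=1}^j\chi(t_i,t_i')\,dt_i\,dt_i'+o(1).
\]
Since $\sum_jx^{2j}/j!^2\sim e^{2x}/\sqrt{4\pi x}$, we can fix $t_0$ such that
\[
e^{-2t_0}\sum_j(1+\varepsilon_1/2)^j\,t_0^{2j}/j!^2\ge2 .
\]
Slowness gives $\chi(t,t')\ge1+\varepsilon_1-C\varepsilon|t-t'|$. Decrease $\varepsilon$ so that this is at least $1+\varepsilon_1/2$ whenever $|t-t'|\le t_0$. Divide $[0,T]$ into blocks of length $t_0$, and keep only the configurations in which $t_i$ and $t_i'$ lie in the same complete block for every $i$. The sum factorizes over blocks, and
\[
\mathcal A_T\ge e^{-2t_0}\,2^{\lfloor T/t_0\rfloor}-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:off}]
Suppose a target is realized, and consider a trajectory on $H(\Ball)$. Applying (R2) to infinitesimal perturbations shows that the component of $\Phi_T$ normal to the manifold at $h(T)$ has norm at most $Ce^{-cT}$. The tangential component has rank at most $d$ and norm at most $e^{3gT}$. Hence
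\[
\mathcal A_T\le C^2e^{-2cT}+d\,e^{6gT}/N .
\]
For a large fixed $T$ and all large $N$, this is below $c_*e^{c_*T}$. By Theorem~\ref{thm:off}, the manifold carries no slow trajectory if $\chi>1$, and all its slow trajectories converge to $h_f$ if $\chi<1$. Every target has a zero by Brouwer's theorem, and each zero gives a constant, hence slow, trajectory. All the claims follow.
\end{proof}

\end{document}
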